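# Cautious Subjects and the Limits to Learning Treatment Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cripps (2016) shows that a Bayesian policy maker who meets subjects at random and observes noisy outcomes learns a polytope treatment set, even when participation is voluntary. We ask how much caution this result can bear. Suppose a subject can be treated in period $t$ only if the posterior probability that he lies outside the set is at most $\alpha_t$, a non-increasing cap. Under a constant cap $\alpha$, every policy needs time exponential in $1/\alpha$ to reach a fixed subject who is initially in doubt. For regular priors this is sharp in every dimension, up to a factor of order $\sqrt{\log(1/\alpha)}$ in the exponent. If $\sum\alpha_t/t<\infty$ and the prior is absolutely continuous, every policy almost surely fails to learn. For a one-dimensional threshold with a uniform prior we find the exact boundary: when the caps fall to zero, voluntary participation gives complete learning if and only if $\sum\alpha_t^2(\log t)/t=\infty$. Without noise, $\sum\alpha_t^2=\infty$ would be enough. *Journal of Economic Literature* Classification Numbers: C11, C44, D83.

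Keywords: Experimentation, Treatment Choice, Voluntary Participation, Incomplete Learning.

## 1. INTRODUCTION

This paper studies the limits of a result of Cripps (2016). In his model, subjects arrive at random from a continuum, and a treatment benefits those who lie in an unknown polytope. The policy maker learns this treatment set even if she treats only those who are at least as likely to be inside it as outside. Learning continues because some subjects just beyond the region known to benefit are always willing to try the treatment.

The threshold of one half comes from a symmetry between gains and losses. When treatment is costly, or an ethics committee limits the risk to each participant, subjects are treated only if their chance of being outside the set is below some smaller number $\alpha$. When the alternatives to treatment improve over time, this number falls. Marginal subjects exist for every positive $\alpha$, so one might expect caution to cause only a moderate delay. That is true without noise. We show that with any amount of noise it is false.

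Our first result (Theorem 1) applies to every policy that respects a non-increasing sequence of caps $\alpha_t$ on risk. Under a constant cap $\alpha$, and for any prior, it takes $\exp(c/\alpha)$ periods to reach a fixed subject who is initially in doubt. If $\sum\alpha_t/t<\infty$ and the prior is absolutely continuous, then almost surely a positive fraction of the treatment set is eventually excluded for good. The exponential bound also applies, at any fixed discount factor, to an unconstrained policy maker whose cost of treatment is close to its benefit.

We then give upper bounds for regular priors, meaning those with a density bounded above and below on the polytopes that contain a known ball. Some policy that respects the cap needs only $\exp(C\alpha^{-1}\sqrt{\log(1/\alpha)})$ periods (Theorem 2). Voluntary participation needs at most $\exp(\alpha^{-2-\varepsilon})$ periods, and it gives complete learning under caps that vanish slowly enough (Theorem 3).

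The sharpest result (Theorem 4) is for Cripps's leading example, a uniformly distributed threshold, with noise added. There the logarithm of the delay under voluntary participation is of order exactly $1/\alpha$. For caps that fall to zero, learning is complete if and only if

$$\sum_{t\ge1}\alpha_t^2\,\frac{\log t}{t}=\infty .$$

When the sum is finite, no other policy that respects the caps can restore learning. So caps of order $(\log t)^{-a}$ permit learning exactly when $a\le1$. For general polytopes and regular priors we obtain failure when $a>1$ and success when $a<1/2$. We do not settle the range in between.

The intuition is as follows. Treating a subject whose risk is $u$ yields information of order $u$ about the parameter. But it moves the probability of any given event by a variance of order at most $u^2$. Since the subjects arrive at random, $T$ periods contain only about $\log T$ units of information. The total variance of any belief is therefore at most of order $\alpha\log T$.

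In the meantime, unlucky outcomes create a narrow spike in the posterior at the edge of the treated region. The marginal subjects are then those inside the spike, and they seldom arrive. In the example, beliefs move by about $\alpha_t\log t$ between dates $t$ and $t^{100}$. Beliefs are martingales, so the squares of these movements add up, and this gives the sum above.

The closest work is Cripps (2016), which has a cap of one half and gives no rates. We use his cones, and Lemma 1(c) is a quantitative form of his merging inequality, but we do not rely on his theorems. Other work on myopic experimentation finds success when covariates are diverse (Kannan, Morgenstern, Roth, Waggoner, and Wu (2018); Bastani, Bayati, and Khosravi (2021)). It finds failure when a wrong model can be self-confirming (Banihashem, Hajiaghayi, Shin, and Slivkins (2023); Slivkins, Xu, and Zuo (2025)). Here informative subjects remain available after every history. In that respect our failure resembles the one that Kaji, Kandori, and Yamamoto (2026) find in a linear Gaussian model. Slow but complete learning from observed actions is studied by Hann-Caruthers, Martynov, and Tamuz (2018) and Rosenberg and Vieille (2019).

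A second literature imposes incentive or safety constraints on exploration. Sellke and Slivkins (2021), building on Kremer, Mansour, and Perry (2014), obtain exponential lower bounds for finitely many independent arms. Their bounds grow with the strength of the prior or the number of arms. Ours hold for one fixed uniform prior, and they depend on the outcomes being disclosed. A cap on posterior risk is the defining feature of the dose-finding design of Babb, Rogatko, and Zacks (1998), in which the experimenter chooses each dose. Saligrama (2026) gives information-theoretic lower bounds for control under safety constraints.

Three of our tools are standard. Bounding cumulative information by counting labellings is due to Haussler, Kearns, and Schapire (1994). Comparing each period's information with another quantity through Pinsker's inequality follows Russo and Van Roy (2016). Shifting a discontinuity by $1/t$ is a classical device (Ibragimov and Has'minskii (1981)).

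Section 2 sets out the model. Section 3 proves the lower bound, and Section 4 proves the upper bounds and the exact test. Section 5 shows that, in the example, releasing outcomes in batches makes the delay polynomial. The lemmas are proved in the Appendix.

### 1.1. An Example without Noise

Patients arrive uniformly on $[-1,1]$. Those below a threshold $\theta$, which is uniform on $[0,1]$, always have a good outcome, and the others always have a bad one. The physician's posterior is uniform on an interval $[a_t,b_t]$. Under a cap $\alpha_t\le1/2$ she treats every patient up to $a_t+\alpha_t(b_t-a_t)$.

Suppose the cap is a constant $\alpha$ and $\theta\ge x$. Until she is willing to treat patient $x$, all outcomes are good, and $a_t$ rises on average by at least $\alpha^2(1-x)^2/4$ per period. The expected wait is therefore at most $4/(\alpha^2(1-x)^2)$.

With varying caps, the expected rise in $a_t$ given the history is at least $\alpha_t^2(b_t-a_t)^2/8$. Hence the interval shrinks to $\theta$ whenever $\sum\alpha_t^2=\infty$. Caps of order $t^{-1/2}$ thus permit learning. We will see that with any noise, even caps of order $(\log t)^{-1.01}$ prevent it.

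## 2. MODEL

The environment is that of Cripps (2016). In each period $t=0,1,\dots$ a subject $x_t$ is drawn independently and uniformly from $\mathcal X=\{x\in\mathbb R^n:\|x\|\le M\}$, where $M\ge1$. A parameter $\theta=\{(\gamma_k,\lambda_k)\}_{k=1}^K\in([0,1]\times S^{n-1})^K$ is drawn from a prior $\mu$. It determines the treatment set

$$\tilde\theta=\{x\in\mathcal X:\lambda_k^Tx\le\gamma_k,\ k=1,\dots,K\}.$$

A treated subject ($D_t=1$) has an outcome $y_t\in\{-1,+1\}$. Its mean is $\beta$ if $x_t\in\tilde\theta$ and $-\beta$ otherwise, where $0<\beta<1$. An untreated subject ($D_t=0$) has $y_t=0$. We call the treatment of a subject outside $\tilde\theta$ a *mistake*.

Let $h_t$ be the history before period $t$ and $\mu_t$ the posterior. Let $\mathcal F_t$ be generated by $(h_t,x_t,D_t)$. We write $\mathbb P$ for the joint law of the parameter and the history, and $\mathbb P_\theta$ for the law given $\theta$. Define

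$$\pi_t(x)=\mathbb P(x\in\tilde\theta\mid h_t),\qquad q_t(x)=1-\pi_t(x),\qquad u_t=D_t\,q_t(x_t).$$

We call $q_t(x)$ the *risk* of subject $x$, so $u_t$ is the risk actually taken in period $t$. Two constants recur:

$$\rho=\frac{1+\beta}{1-\beta},\qquad\kappa=\frac{4\beta^2}{1-\beta^2}.$$

Bayes' rule gives $\mu_t\le\rho^t\mu$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the caps or on time.

DEFINITION 1: *Let $\frac12\ge\alpha_0\ge\alpha_1\ge\dots>0$ be given caps. Subject $x$ is* eligible *at $t$ if $q_t(x)\le\alpha_t$. A policy, possibly randomised,* respects the caps *if it treats only eligible subjects. The* voluntary policy *treats exactly the eligible subjects.*

Let $\tau(x)$ be the first date at which $x$ is eligible, and let $\mathcal L$ be the set of subjects who are eligible infinitely often. Learning is *complete* if $\operatorname{int}\tilde\theta\subseteq\mathcal L\subseteq\tilde\theta$. When $\alpha_t\equiv\frac12$, the voluntary policy is Cripps's myopic policy and $\mathcal L$ is his limit set.

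Caps also arise from optimisation. Suppose treatment costs $(1-2\alpha)\beta$. The net gain from treating a subject with risk $q$ is then $2\beta(\alpha-q)$, so subjects who decide for themselves follow the voluntary policy with cap $\alpha$. A benevolent policy maker with discount factor $\delta$ has a normalised continuation value in $[0,2\alpha\beta]$. She therefore treats only if $(1-\delta)2\beta(\alpha-q)+2\delta\alpha\beta\ge0$, that is, only if

$$q\le\alpha/(1-\delta).\tag{1}$$

The next assumption defines a regular prior. It is used only in Theorems 2 and 3.

ASSUMPTION 1: *For some $\phi\in(0,1)$, the prior is supported on $([\phi,1]\times S^{n-1})^K$ and has a density there that is bounded above and bounded away from zero.*

### 2.1. Example

In the example, $\mathcal X=[-1,1]$, $\tilde\theta=[-1,\theta]$, the prior on $\theta$ is uniform on $[0,1]$, and $\beta<1$. The posterior density $f_t$ is a step function, and the risk $q_t$ is its distribution function $F_t$.

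We will also use an unnormalised density $g_t$. Let $\ell_t=\rho^{-y_t}$ and $g_0=f_0$. Put $g_{t+1}(z)=\ell_tg_t(z)$ for $z<x_t$, and $g_{t+1}(z)=g_t(z)$ otherwise. Write $G_t(I)=\int_Ig_t$ and $Z_t=G_t([0,1])$, so that $f_t=g_t/Z_t$. Under $\mathbb P_\theta$, each ratio $g_t(z)/g_t(\theta)$ is a martingale.

Define $c_0>0$ by $e^{-c_0}=\sqrt{1-\beta^2}$. For a treated subject, direct calculation gives

$$\begin{aligned}&E\ell_t=1,&&E\ell_t^{1/2}=e^{-c_0}&&\text{if }x_t\le\theta;\\&E\ell_t=1+\kappa,&&E\ell_t^{-1/2}=e^{-c_0}&&\text{if }x_t>\theta.\end{aligned}\tag{2}$$

## 3. THE LOWER BOUND

In this section we relate the movement of beliefs to the risks that are taken. We then show that small caps leave beliefs almost unchanged for a very long time.

### 3.1. Risk and the Movement of Beliefs

The first lemma says that the sum of the risks grows at most logarithmically, while the movement of beliefs is governed by the sum of their squares.

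LEMMA 1: *The following hold for every prior and every policy that respects the caps.*

*(a) $E\sum_{t<T}u_t\le nK\beta^{-2}\log(T+1)$.*

*(b) For each Borel set $A$ of parameters, $E[(\mu_{t+1}(A)-\mu_t(A))^2\mid\mathcal F_t]\le\kappa u_t^2$. The sum of the left side over the cells of any finite partition is at most $4\kappa u_t^2$.*

*(c) Suppose $\pi_0(x)>0$, and let $B$ be a Borel set such that, almost surely, $x\in\tilde\theta$ implies $B\subseteq\tilde\theta$. Then*

$$E\Big[\sum_tu_t^2\,\mathbb 1\{x_t\in B\}\ \Big|\ x\in\tilde\theta\Big]\le\frac{\log(1/\pi_0(x))}{2\beta^2}.$$

*(d) For each Borel set $A$ and each $p>0$, $\mathbb P(\theta\in A,\ \inf_t\mu_t(A)<p)\le p$.*

Apply (d) to the events $\{\tilde\theta\cap B=\emptyset\}$, where $B$ ranges over the balls with rational centre and radius. It follows that, almost surely, the risk of every $x\notin\tilde\theta$ stays bounded away from zero. Hence

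$$\alpha_t\to0\quad\Longrightarrow\quad\mathcal L\subseteq\tilde\theta\ \text{ almost surely.}\tag{3}$$

With vanishing caps, then, learning can fail only through the exclusion of subjects who would benefit. The next lemma gives a condition for this.

LEMMA 2: *Suppose the prior is absolutely continuous, $\alpha_t\to0$, and the policy respects the caps. If $E\sum_tu_t^2<\infty$, then $\tilde\theta\setminus\mathcal L$ has positive Lebesgue measure almost surely.*

### 3.2. Slow and Incomplete Learning

THEOREM 1: *Consider any policy that respects the caps.*

*(a) If $\alpha_t\equiv\alpha$ and $q_0(x)>\alpha$, then for every prior and every $T$,*

$$\mathbb P(\tau(x)\le T)\le\frac{4nK\,\alpha\log(T+1)}{(1-\beta^2)\,(q_0(x)-\alpha)^2}.$$

*(b) If the prior is absolutely continuous and $\sum_{t\ge1}\alpha_t/t<\infty$, then $\tilde\theta\setminus\mathcal L$ has positive Lebesgue measure almost surely.*

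*Proof.* (a) Since $u_t^2\le\alpha u_t$, parts (a) and (b) of Lemma 1 show that the martingale $q_t(x)$ satisfies

$$E(q_T(x)-q_0(x))^2\le\kappa\alpha\,nK\beta^{-2}\log(T+1).$$

On the event $\tau(x)\le T$, this martingale has fallen by at least $q_0(x)-\alpha$ at some date up to $T$. Doob's inequality gives the claim.

(b) The caps are non-increasing, so Lemma 1(a) and summation by parts give

$$E\sum_tu_t^2\le\sum_t\alpha_tEu_t\le\frac{nK}{\beta^2}\sum_t\alpha_t\log\frac{t+2}{t+1}<\infty.$$

The hypothesis also forces $\alpha_t\to0$, so Lemma 2 applies. □

By (1), part (a) covers the optimal policy of an unconstrained policy maker who pays the cost $(1-2\alpha)\beta$. One replaces $\alpha$ by $\alpha/(1-\delta)$, provided this is at most one half. For each fixed discount factor, her delay is therefore also exponential in $1/\alpha$.

## 4. LEARNING UNDER A CAP

We now ask how close one can come to Theorem 1. The first two results concern general polytopes under Assumption 1, and they share some geometry.

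Let $\Phi$ be the closed ball of radius $\phi$ about the origin. Following Cripps, let $\Phi_x$ be the convex hull of $\Phi$ and $x$. If $x\in\tilde\theta$, then $\Phi_x\subseteq\tilde\theta$. So no subject in $\Phi_x$ is riskier than $x$, and Lemma 1(c) applies with $B=\Phi_x$.

For a unit vector $\omega$, let

$$R_\omega(\theta)=\sup\{r\ge0:r\lambda_k^T\omega\le\gamma_k\text{ for all }k\}.$$

Then $q_t(r\omega)=\mu_t(R_\omega<r)$ for $r\le M$. If $R_\omega$ lies in a given bounded interval, then some $\gamma_k$ lies in an interval that is no longer and depends only on $\lambda_k$. Hence the prior law of $R_\omega$ has a density on $[0,M]$ that is bounded uniformly in $\omega$. In particular, $q_t(r\omega)$ is continuous and non-decreasing in $r$, and it is zero at $r=\phi$.

Fix $x\ne0$ in the interior of $\mathcal X$. (The origin is always eligible.) Take $\eta>0$ such that $x^+=(1+\eta)x\in\mathcal X$. The bounded density gives

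$$\mathbb P(x\in\tilde\theta,\ x^+\notin\tilde\theta)\to0\quad\text{as }\eta\to0.\tag{4}$$

Put $r^*=(1+\eta/2)\|x\|$. Since $\Phi$ is a neighbourhood of the origin, there is a neighbourhood $\Omega$ of $x/\|x\|$ in $S^{n-1}$ such that

$$r^*\omega\in\Phi_{x^+}\quad\text{and}\quad x\in\Phi_{r^*\omega}\qquad\text{for all }\omega\in\Omega.\tag{5}$$

Thus, whenever $x$ is not eligible, the risk passes through the cap inside $\Phi_{x^+}$ along every ray in $\Omega$.

### 4.1. A Policy that Nearly Attains the Bound

The inequality $u_t^2\le\alpha u_t$ is nearly tight when $u_t$ is close to $\alpha$. This suggests treating only those subjects whose risk is near the cap.

THEOREM 2: *Let Assumption 1 hold, let $x$ be interior to $\mathcal X$ with $\pi_0(x)>0$, and let $\varepsilon>0$. There is a constant $C$ such that, for every sufficiently small constant cap $\alpha$, some policy that respects the cap satisfies*

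$$\mathbb P\Big(\log\tau(x)\le C\alpha^{-1}\sqrt{\log(1/\alpha)}\ \Big|\ x\in\tilde\theta\Big)\ge1-\varepsilon.$$

*Proof.* By (4), it is enough to fix a small $\eta$ and obtain probability $1-\varepsilon/2$ under $\mathbb P^+=\mathbb P(\cdot\mid x^+\in\tilde\theta)$. Treat $x_t$ if and only if $x_t\in\Phi_{x^+}$ and $\alpha/2\le q_t(x_t)\le\alpha$.

*Step 1: Few subjects are treated.* Let $Y_t=\sum_{s<t}u_s(\beta-y_s)$. For a constant $V$, let $N=\lceil V/\alpha^2\rceil$. Let $\zeta$ be the first date at which $N$ subjects have been treated or $Y_t>V$.

Under $\mathbb P^+$ there are no mistakes, and $E^+\sum_t u_t^2\le C$ by Lemma 1(c). So the expected number of treatments is at most $C/\alpha^2$, and $Y_t$ is a martingale with variance at most $C$. We can therefore fix $V$, independently of $\alpha$, so that $\mathbb P^+(\zeta<\infty)\le\varepsilon/4$.

*Step 2: Parameters that imply many mistakes have little weight.* Let $k_t(\theta)$ count the treatments before $t$ that are mistakes if the parameter is $\theta$. Under $\mathbb P_\theta$, the compensator of $Y_t$ is at least $\beta\alpha k_t(\theta)$. Up to $\zeta$, the martingale part of $Y_t$ has at most $N$ non-zero increments, each of size at most $2\alpha$. Azuma's maximal inequality then gives

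$$\mathbb P\big(k_t(\theta)\ge k^*\text{ for some }t<\zeta\big)\le\alpha^3,\qquad k^*=C\alpha^{-1}\sqrt{\log(1/\alpha)},$$

for a suitable $C$. Let $\zeta'$ be the first $t<\zeta$ with $\mu_t(k_t\ge k^*)>\alpha/4$, and let $\zeta'=\infty$ if there is none. Conditioning on the history at $\zeta'$ gives $(\alpha/4)\mathbb P(\zeta'<\infty)\le\alpha^3$. Hence $\mathbb P^+(\zeta'<\infty)\le C\alpha^2$.

*Step 3: Treatments are not too rare.* All parameters with $x^+\in\tilde\theta$ have the same likelihood, so

$$\frac{d\mu_t}{d\mu}(\theta)\le\frac{\rho^{k_t(\theta)}}{\pi_0(x^+)}.$$

Suppose $t<\min\{\tau(x),\zeta,\zeta'\}$ and $\omega\in\Omega$. By (5), the radii $r$ with $\alpha/2\le q_t(r\omega)\le\alpha$ form an interval in $[\phi,r^*]$. This interval contains $R_\omega$ with posterior probability $\alpha/2$. At least half of that probability comes from parameters with $k_t<k^*$, so the interval has length at least $c\alpha\rho^{-k^*}$.

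A treatment therefore occurs in period $t$ with probability at least $p=c\alpha\rho^{-k^*}$. It follows that $E^+\min\{\tau(x),\zeta,\zeta'\}\le N/p$. By Markov's inequality and the first two steps, $\tau(x)\le N/(p\alpha)$ with $\mathbb P^+$-probability at least $1-\varepsilon/4-C\alpha$. Taking logarithms completes the proof. □

### 4.2. Voluntary Participation

The voluntary policy also treats subjects of very low risk, whose outcomes can sharpen a spike in the posterior. However, $t$ random arrivals cannot locate a boundary much more finely than $1/t$. This limits how thin the set of marginal subjects can become.

THEOREM 3: *Let Assumption 1 hold, let the policy be voluntary, and let $\varepsilon>0$.*

*(a) If $\alpha_t\equiv\alpha$ and $x$ is interior to $\mathcal X$ with $\pi_0(x)>0$, then $\mathbb P(\log\tau(x)\le\alpha^{-2-\varepsilon}\mid x\in\tilde\theta)\to1$ as $\alpha\to0$.*

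*(b) If $\alpha_t\to0$ and $\sum_{t\ge1}\alpha_t^{2+\varepsilon}/t=\infty$, then learning is complete almost surely.*

*Proof.* Fix $x$ and $\eta$ as above, with $\pi_0(x^+)>0$. For $p\in(0,1)$ and $t\ge1$, let

$$A_t=\{q_t(x)>\alpha_t,\ \pi_t(x^+)\ge p\}.$$

*Step 1: The risk does not fall too steeply inside the eligible set.* Fix $\omega\in\Omega$. On $A_t$, let $Q\in[\phi,r^*]$ be the largest radius with $q_t(Q\omega)=\alpha_t$. For each $\theta$, let $E_\theta$ be the set of histories $h_t\in A_t$ for which $Q>R_\omega(\theta)$. Then

$$\int\mathbb P_\theta(E_\theta)\,d\mu=\alpha_t\mathbb P(A_t).$$

Let $\theta^-$ be obtained from $\theta$ by multiplying every $\gamma_k$ by $e^{-1/t}$, so that $R_\omega(\theta^-)=e^{-1/t}R_\omega(\theta)$. The two treatment sets differ on a set of subjects of probability at most $C/t$. The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{\theta^-}$ on $h_t$ is at most $\rho$ raised to the number of arrivals in that set. Its $m$-th moment is therefore at most $(1+C\rho^m/t)^t\le\exp(C\rho^m)$. Hölder's inequality, with $m=1+2/\varepsilon$, gives

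$$\mathbb P_{\theta^-}(E_\theta)\ge c\,\mathbb P_\theta(E_\theta)^{1+\varepsilon/2}.$$

The map $\theta\mapsto\theta^-$ has Jacobian at least $e^{-K}$. It stays in the support of $\mu$ on a set $\Theta_t$ with $\mu(\Theta_t)\ge1-C/t$. Assumption 1 and Jensen's inequality now give

$$E\big[q_t(e^{-1/t}Q\omega);A_t\big]\ge c\int_{\Theta_t}\mathbb P_{\theta^-}(E_\theta)\,d\mu\ge c\big([\alpha_t\mathbb P(A_t)-C/t]^+\big)^{1+\varepsilon/2}.\tag{6}$$

*Step 2: Summing over time.* On $A_t$, the subjects $r\omega$ with $e^{-1/t}Q\le r\le Q$ are eligible and lie in $\Phi_{x^+}$. Their risk is at least $q_t(e^{-1/t}Q\omega)$. Integrate over these subjects and over $\omega\in\Omega$, and use (6) and Jensen's inequality:

$$E\big[\pi_t(x^+)u_t^2\,\mathbb 1\{x_t\in\Phi_{x^+}\}\big]\ge\frac{cp}{t}\big([\alpha_t\mathbb P(A_t)-C/t]^+\big)^{2+\varepsilon}.$$

By Lemma 1(c), the left sides sum to at most $1/(2\beta^2)$. Hence, for every $\varepsilon>0$,

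$$\sum_{t\ge1}\frac{(\alpha_t\mathbb P(A_t))^{2+\varepsilon}}{t}\le\frac Cp.\tag{7}$$

*Step 3: Conclusion.* For (a), let $T=\lfloor\exp(\alpha^{-2-\varepsilon})\rfloor$. The event $\{\tau(x)>T,\ \inf_t\pi_t(x^+)\ge p\}$ is contained in $A_t$ for all $t\le T$. By (7), with $\varepsilon/2$ in place of $\varepsilon$, its probability tends to zero with $\alpha$. Now let $p\to0$, using Lemma 1(d), and then let $\eta\to0$, using (4).

For (b), inequality (7) gives $\liminf_t\mathbb P(A_t)=0$. So the event $\{x\notin\mathcal L,\ \inf_t\pi_t(x^+)\ge p\}$ is null. By Lemma 1(d), almost surely $x^+\in\tilde\theta$ implies $x\in\mathcal L$, and hence $\Phi_x\subseteq\mathcal L$. Taking all rational $x$ and $\eta$ gives $\operatorname{int}\tilde\theta\subseteq\mathcal L$. The other inclusion is (3). □

### 4.3. Example 2.1 Continued

In the example we can close the gap between Theorems 1 and 3. Over a long block of $T$ periods with caps near $\alpha$, the sum of the squared risks is of order $(\alpha\log T)^2$, as long as this is at most one. The next two lemmas make this precise.

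The upper bound improves on Lemma 1 because only a fraction of the posterior, of order $\alpha\log T$, is ever reached during the block.

LEMMA 3: *In the example, for every policy that respects the caps and all $2\le s<T$,*

$$E\sum_{s\le t<T}u_t^2\le C\big((\alpha_s\log T)^2+1/T\big).$$

The lower bound is harder. Learning can stall for $T$ periods only if the posterior has a spike whose width is a negative power of $T$. Building such a spike leaves mass of order $\alpha$ at each of about $\log T$ scales. So some short interval acquires mass of order $\alpha\log T$, and beliefs must have moved by that much.

LEMMA 4: *There are $c>0$ and $T_0$, depending only on $\beta$, with the following property. Let $T\ge T_0$. Replace the prior in the example by a positive step density that has at most $T^{1/10}$ steps and is bounded by $T^{1/10}$. Suppose $\alpha\ge(\log T)^{-2}$ and $\alpha\le\alpha_t\le200\alpha$ for $t<T$. Then, under the voluntary policy,*

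$$\mathbb P\Big(\sum_{t<T}u_t^2\ge c\min\{1,\alpha\log T\}^2\Big)\ge\frac12.$$

THEOREM 4: *Consider the example, with any $\beta\in(0,1)$.*

*(a) Suppose $\alpha_t\to0$. If $\sum_{t\ge1}\alpha_t^2(\log t)/t=\infty$, then learning under the voluntary policy is complete almost surely. If the sum is finite, then under every policy that respects the caps, $\tilde\theta\setminus\mathcal L$ has positive Lebesgue measure almost surely.*

*(b) For each $x\in(0,1)$ and $\varepsilon>0$ there are $c,C>0$ such that, for every sufficiently small constant cap $\alpha$, the voluntary policy satisfies*

$$\mathbb P\big(e^{c/\alpha}\le\tau(x)\le e^{C/\alpha}\mid\theta\ge x\big)\ge1-\varepsilon.$$

*Proof.* Let $t_j=2^{100^j}$ and $a_j=\alpha_{t_j}\log t_j$. Block $j$ consists of the periods $t_j\le t<t_{j+1}$. The sum of $(\log t)/t$ over this block is of order $(\log t_j)^2$. Since the caps are monotone, the series in (a) converges if and only if $\sum_ja_j^2$ does.

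*Step 1: Convergence.* If $\sum_ja_j^2<\infty$, then Lemma 3, applied to each block, gives $E\sum_tu_t^2<\infty$. Lemma 2 gives the conclusion.

*Step 2: Lemma 4 can be applied to blocks.* The density $f_t$ has at most $t+1$ steps. It is bounded by $t^4$ unless two of the points $0,1,x_0,\dots,x_{t-1}$ are within $t^{-4}$ of each other. That event has probability at most $C/t^2$. So, except with probability $C/t_j^2$, the posterior at $t_j$ meets the conditions on the prior in Lemma 4 with $T=t_{j+1}-t_j$. Almost surely it does so for all large $j$.

*Step 3: Divergence.* Suppose $\sum_ja_j^2=\infty$. Call $j$ *steady* if $\alpha_{t_j}\le200\alpha_{t_{j+1}}$, that is, if $a_{j+1}\ge a_j/2$. Along a run of indices that are not steady, $a_j$ falls geometrically. Hence $\sum_{j\text{ steady}}a_{j+1}^2=\infty$, and so

$$\sum_{j\text{ steady}}\min\{1,a_{j+1}\}^2=\infty.$$

We may discard those $j$ with $\alpha_{t_{j+1}}<(\log(t_{j+1}-t_j))^{-2}$, since their contribution is finite.

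For every remaining large $j$, Lemma 4 applies with $\alpha=\alpha_{t_{j+1}}$. Given the past, block $j$ then contributes at least $c\min\{1,a_{j+1}\}^2$ to $\sum_t u_t^2$ with probability at least one half. A sum of bounded non-negative adapted variables diverges almost surely on the event that the sum of their conditional means does (Lévy's extension of the Borel–Cantelli lemma). Thus $\sum_tu_t^2=\infty$ almost surely.

By Lemma 1(c), almost surely $\sum_tu_t^2\mathbb 1\{x_t\le x\}<\infty$ for every rational $x<\theta$. So infinitely many subjects above $x$ are treated, and $[-1,x]\subseteq\mathcal L$. Together with (3), this proves (a).

*Step 4: A constant cap.* The lower bound in (b) follows from Theorem 1(a). For the upper bound, let $i$ be the first index with $\alpha\log t_i\ge1$, and fix an integer $m$. Consider the $m$ blocks starting with block $i$. By Step 2, Lemma 4 and the Azuma–Hoeffding inequality, they contribute at least $cm/4$ to $\sum_t u_t^2$, except with probability $e^{-m/8}+o(1)$ as $\alpha\to0$.

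Before $\tau(x)$, every treated subject lies below $x$. Lemma 1(c) and Markov's inequality therefore give

$$\mathbb P(\tau(x)\ge t_{i+m}\mid\theta\ge x)\le\frac{e^{-m/8}+o(1)}{1-x}+\frac Cm.$$

Choose $m$ large, and note that $\alpha\log t_{i+m}\le100^{m+1}$. □

## 5. DELAYED DISCLOSURE

So far, each subject's risk has been computed from all past outcomes. We end by showing that this is essential to the exponential delay. Suppose instead that outcomes are sealed and released in batches, and that subjects judge their risk from what has been released. A large batch is unlikely to create a false spike, so the eligible set advances steadily.

PROPOSITION 1: *In the example, suppose outcomes are released every $\lceil\alpha^{-4}\rceil$ periods, and a subject is treated if and only if his risk given the released data is at most $\alpha$. Fix $x\in(0,1)$. Conditional on $\theta\ge x$, subject $x$ meets this criterion within $C\alpha^{-5}$ periods with probability $1-O(\alpha)$.*

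*Proof.* Let $z_i$ be the $\alpha$-quantile of the posterior at the start of batch $i$, and let $d=\alpha(1-x)/2$. Call batch $i$ *regular* if $z_i<x$ and, at its start, $g=1$ on $[z_i-d,1]$. For small $\alpha$ the first batch is regular, and $\alpha^3\le d$.

A regular batch contains no mistakes, and it starts with $G([0,z_i])\le1$. At its end, (2) shows that $G([z_i-\alpha^3,z_i])$ has mean $\alpha^3$. It also shows that $G([0,z_i-\alpha^3])^{1/2}$ has mean at most

$$\big(1-(1-e^{-c_0})\alpha^3/2\big)^{\lceil\alpha^{-4}\rceil}\le e^{-c/\alpha}.$$

So with probability $1-O(\alpha^2)$ the batch ends with $G([0,z_i])\le d$.

We still have $g=1$ on $[z_i,1]$, so $\alpha Z\ge2d$. It follows that $z_{i+1}\ge z_i+d$. Either $z_{i+1}\ge x$, or the next batch is regular. At most $\lceil1/d\rceil$ such batches are needed, and a union bound completes the proof. □

In the example, then, equally cautious subjects reach $x$ in polynomial time when outcomes are released in batches, and in exponential time when each outcome is released at once.

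## A. APPENDIX

We use Pinsker's inequality in the following form: the Kullback–Leibler divergence between binary distributions with success probabilities $p$ and $p'$ is at least $2(p-p')^2$.

### A.1. Proof of Lemma 1

When $x_t$ is treated, the predictive law of the outcome is $p_t(y)=(1+\beta y)/2-\beta yu_t$. Its success probability differs by $\beta u_t$ from that of a subject inside the set, and by $\beta(1-u_t)$ from that of a subject outside.

(a) By Pinsker's inequality, the mutual information between $\theta$ and $y_t$, given $\mathcal F_t$, is at least

$$2\beta^2\big[(1-u_t)u_t^2+u_t(1-u_t)^2\big]=2\beta^2u_t(1-u_t)\ge\beta^2u_t.$$

The chain rule then gives $\beta^2E\sum_{t<T}u_t\le I(\theta;h_T)$.

The arrivals are independent of $\theta$. Given the arrivals, the law of $h_T$ depends on $\theta$ only through the labels $(\mathbb 1\{x_t\in\tilde\theta\})_{t<T}$. On a finite set of subjects, each halfspace in the model agrees with $\{x:a^Tx\le1\}$ for some $a\in\mathbb R^n$ that lies on none of the hyperplanes $a^Tx_t=1$. These $T$ hyperplanes cut $\mathbb R^n$ into at most $(T+1)^n$ cells. So there are at most $(T+1)^{nK}$ label vectors, and $I(\theta;h_T)\le nK\log(T+1)$.

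(b) Suppose $x_t$ is treated, and let $O=\{\theta:x_t\notin\tilde\theta\}$. Bayes' rule gives

$$\mu_{t+1}(A)-\mu_t(A)=-\frac{\beta y_t}{p_t(y_t)}\big(\mu_t(A\cap O)-\mu_t(A)u_t\big).$$

The first factor has second moment $\beta^2/(p_t(1)p_t(-1))\le\kappa$. The second factor has absolute value at most $u_t$, and its absolute values sum to at most $2u_t$ over a partition.

(c) Condition on $\mathcal F_t$ and on $x\in\tilde\theta$. The mean of $\log\pi_{t+1}(x)-\log\pi_t(x)$ is then the divergence of the conditional law of $y_t$ from its predictive law. This is always non-negative, and it is at least $2\beta^2u_t^2$ when $x_t\in B$. Sum over $t$ and use $\log\pi_t(x)\le0$.

(d) Condition on the history at the first date when $\mu_t(A)<p$. □

### A.2. Proof of Lemma 2

The variable $\xi=\min_k\gamma_k$ has an atomless law. Partition its range into $m$ intervals of prior probability $1/m$, and let $A_1,\dots,A_m$ be the corresponding sets of parameters. Martingale increments are orthogonal, and $\mu_s\le\rho^s\mu$. So Lemma 1(b) gives, for every $s$,

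$$E\sum_i\mu_\infty(A_i)^2\le\frac{\rho^s}{m}+4\kappa E\sum_{t\ge s}u_t^2,$$

where $\mu_\infty$ is the posterior given the whole history.

For any function $\hat\xi$ of the history, $\mathbb P(\hat\xi=\xi)\le E\max_i\mu_\infty(A_i)$. This is at most the square root of the left side above. Letting $m\to\infty$ and then $s\to\infty$ gives $\mathbb P(\hat\xi=\xi)=0$.

Take $\hat\xi$ to be the largest $r\le M$ such that almost every point of the ball of radius $r$ about the origin is in $\mathcal L$. If $\mathcal L\subseteq\tilde\theta$ and $\tilde\theta\setminus\mathcal L$ is null, then $\hat\xi=\xi$. The lemma now follows from (3). □

### A.3. Proof of Lemma 3

Write $\alpha=\alpha_s$ and $V=E\sum_{s\le t<T}u_t^2$. Let $k$ be the number of mistakes in the periods $s\le t<T$. Then $Ek=E\sum_{s\le t<T}u_t$, so $V\le\alpha Ek$.

*Step 1: The probability of any mistake.* Let $z_p$ be the $p$-quantile of $F_s$. Let $E_p$ be the event that some subject above $z_p$ is treated in these periods. Until that happens, the data have the same law for all $\theta\ge z_p$. So $e(p)=\mathbb P(E_p\mid h_s,\theta)$ is the same for all $\theta\ge z_p$, and it is non-increasing in $p$. It follows that

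$$\mathbb P(k>0\mid h_s)=\int_0^1e(p)\,dp\le2\int_0^{1/2}e(p)\,dp\le4\int_0^{1/2}\mathbb P(E_p\mid h_s)\,dp.$$

On $E_p$, the martingale $F_t(z_p)$, $t\ge s$, starts at $p$ and reaches $[0,\alpha]$. For $p>\alpha$, Lemma 1(b) and Doob's inequality give $\mathbb P(E_p)\le\kappa V/(p-\alpha)^2$. Integrating the smaller of this bound and one,

$$\mathbb P(k>0)\le4\alpha+8\sqrt{\kappa V}.\tag{A.1}$$

*Step 2: The number of mistakes.* The posterior hazard rate at the truth, $H_t=f_t(\theta)/(1-F_t(\theta))$, changes only at mistakes. At a mistake it is multiplied by $\ell_t/(1-w+w\ell_t)$, where

$$w=\frac{F_t(x_t)-F_t(\theta)}{1-F_t(\theta)}\le\frac12.$$

Under $\mathbb P_\theta$, the mean logarithm of this factor is the divergence of the outside outcome law from a mixture that puts weight $w$ on it. This is at least $2\beta^2(1-w)^2\ge\beta^2/2$. Therefore

$$\tfrac12\beta^2Ek\le E\big[\log(H_T/H_s);\ k>0\big].$$

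Let $\Delta$ be the distance from $\theta$ to the nearest of $x_0,\dots,x_{T-1},1$ on its right. Then $H_T\le1/\Delta$, and $\mathbb P(\Delta<v)\le(T+1)v$. Also $H_s\ge f_s(\theta)$, and $\mathbb P(f_s(\theta)<v)\le v$. Hence $\mathbb P(H_T/H_s>v^{-2})\le(T+2)v$ for every $v>0$. Integrating this tail gives

$$\tfrac12\beta^2Ek\le4\log(T+2)\,\mathbb P(k>0)+\frac2{T+2}.\tag{A.2}$$

Combining (A.1) and (A.2), we get $V\le C\alpha(\log T)(\alpha+\sqrt V)+C/T$. Solving this quadratic inequality in $\sqrt V$ proves the lemma. □

### A.4. Proof of Lemma 4

Let $N$ be a large integer, let $b=100N$, and let $\varepsilon>0$ be small. We choose $N$ first, then $\varepsilon$, and then $T_0$, all depending only on $\beta$. Put

$$a=\min\{1,\alpha\log T\},\qquad r_j=T^{-1/4}b^{-j},\qquad J=\Big\lfloor\frac{\log T}{4\log b}\Big\rfloor.$$

Then $r_J\ge T^{-1/2}$, and $\log T\le5J\log b$ for large $T$.

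Let $\zeta$ be the first date at which one of the following holds:

- $t=T$;
- $Z_t\notin[\frac12,2]$;
- some interval of length $r_0$ has posterior mass at least $\varepsilon a$.

This date is determined by the history.

Let $I_j=[\theta-r_j,\theta+r_j]$, and let $\sigma_j$ be the first period in which a subject in $I_j$ is treated. *Stage $j$* consists of the periods $\sigma_j\le t<\sigma_{j+1}$. Steps 1–3 show that

$$\mathbb P(\sigma_J<\zeta)\le CT^{-c}.\tag{A.3}$$

Outside a set of prior probability at most $CT^{-1/20}$, the parameter satisfies three conditions: $I_0\subseteq[0,1]$, $f_0$ is constant on $I_0$, and $f_0(\theta)\ge1/T$. Fix such a $\theta$ and work under $\mathbb P_\theta$. Note that $g_t$ is constant on $I_j$ for $t\le\sigma_j$, and that $g_t(\theta)$ changes only at mistakes.

*Step 1: A stage seldom ends with both few mistakes and a low density.* Let $\Lambda_j=\alpha/(200r_j)$. Call stage $j$ *bad* if $\sigma_{j+1}<\zeta$, the stage contains fewer than $\sqrt N$ mistakes, and $g_t(\theta)<\Lambda_j$ for all $\sigma_j\le t\le\sigma_{j+1}$. We claim that, given $\sigma_j$ and $h_{\sigma_j}$, stage $j$ is bad with probability at most $4/25$.

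We may assume $\sigma_j<\zeta$. Call the treatment of a subject in $I_j$ a *visit*. Given the past and that a visit occurs, its location is uniform on the eligible part of $I_j$. That part is an interval with left endpoint $\theta-r_j$. Each of the following four events has conditional probability at most $1/25$.

(i) One of the first $2N$ visits lies in $I_{j+1}$. Each visit does so with probability at most $2/b$, and $4N/b=1/25$.

(ii) $G_t(I_j)\ge50r_jg_t(\theta)$ for some $t\ge\sigma_j$. This follows from the maximal inequality, since $G_t(I_j)/(2r_jg_t(\theta))$ is a non-negative martingale that equals one at $\sigma_j$.

(iii) $W_t\ge625\,W_{\sigma_j}e^{-2c_0m_t}$ for some $t\ge\sigma_j$. Here $W_t=G_t([0,\theta-r_j])/g_t(\theta)$, and $m_t$ counts the visits before $t$ that are not mistakes. The process $W_t$ is a martingale, and each such visit multiplies it by $\ell_t$. By (2), $W_t^{1/2}e^{c_0m_t}$ is a supermartingale, so the maximal inequality applies again.

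(iv) Visits $N+1,\dots,2N$ all occur while the whole of $I_j$ is eligible, and fewer than $\sqrt N$ of them are mistakes. Each such visit is a mistake with probability one half, so the bound holds for large $N$.

Suppose the stage is bad and none of (i)–(iii) occurs. Then the first $2N$ visits all belong to the stage. A subject in $I_j$ was eligible at $\sigma_j$, and $Z_{\sigma_j}\le2$, so $G_{\sigma_j}([0,\theta-r_j])\le400\alpha$. During the stage, $g_t(\theta)$ grows by a factor of at most $\rho^{\sqrt N}$. Hence, in every period of the stage after the $N$-th visit,

$$G_t([0,\theta-r_j])\le625\cdot400\,\alpha\,\rho^{\sqrt N}e^{-2c_0(N-\sqrt N)}\le\alpha/4,$$

provided $N$ is large. Also $G_t(I_j)<50r_j\Lambda_j=\alpha/4$. Since $Z_t\ge\frac12$, we get $F_t(\theta+r_j)\le\alpha$. So the whole of $I_j$ is eligible in these periods, and (iv) occurs. This proves the claim.

Whether the earlier stages are bad is determined by $\sigma_j$ and $h_{\sigma_j}$. By the Azuma–Hoeffding inequality, fewer than $J/3$ of the stages $0,\dots,J-1$ are bad, except with probability $e^{-J/18}$.

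*Step 2: Few stages contain many mistakes.* Let $k_t$ count the mistakes before $t$. By (2), the process $(g_0(\theta)/g_t(\theta))^{1/2}e^{c_0k_t}$ is a martingale. It stays below $T^{1/4}$ except with probability $T^{-1/4}$.

If $\sigma_J<\zeta$, then $2r_Jg_{\sigma_J}(\theta)\le Z_{\sigma_J}\le2$, so $g_{\sigma_J}(\theta)/g_0(\theta)\le T^{3/2}$. Outside the exceptional event, it follows that

$$k_{\sigma_J}\le\frac{\log T}{c_0}\le\frac{5J\log b}{c_0}.$$

For large $N$, therefore, at most $J/3$ of the stages $0,\dots,J-1$ contain $\sqrt N$ or more mistakes.

*Step 3: Mass accumulates next to $\theta$.* Let $S_t=G_t([\theta,\theta+r_0])$. At a mistake, put $s_t=G_t([\theta,\min\{x_t,\theta+r_0\}])$. In other periods, put $s_t=0$. Then $S_{t+1}-S_t=(\ell_t-1)s_t$.

Suppose $\sigma_J<\zeta$ and the exceptional events of Steps 1 and 2 do not occur. Then, for at least $J/3$ values of $j<J$, the density $g_t(\theta)$ reaches $\Lambda_j$ by date $\sigma_{j+1}$. For large $T$ we have $g_0(\theta)\le T^{1/10}<\Lambda_0$. So each of these levels is first reached through a mistake in some period $t<\sigma_{j+1}$.

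In that period, $g_t(\theta)\ge\Lambda_j/\rho$, the density $g_t$ is constant on $I_{j+1}$, and $x_t>\theta+r_{j+1}$. Thus $s_t\ge r_{j+1}\Lambda_j/\rho=\alpha/(200b\rho)$. Taking $b>\rho$ ensures that different levels are reached in different periods. Hence

$$\sum_{t<\sigma_J}s_t\ge\frac{\alpha J}{600b\rho}.\tag{A.4}$$

On the other hand, the definition of $\zeta$ gives

$$S_{\sigma_J}\le2\varepsilon a\le10\varepsilon\alpha J\log b.\tag{A.5}$$

Before $\zeta$ we have $0\le s_t\le400\alpha$. At a mistake, $\ell_t-1$ has mean $\kappa$ and absolute value at most $\rho$. Use the inequality $e^{-z}\le1-z+z^2$, which holds for $|z|\le1$. It shows that, for a small $\psi>0$ depending only on $\beta$, the process

$$\exp\Big(\frac\psi\alpha\Big[\frac\kappa2\sum_{i<t}s_i-(S_t-S_0)\Big]\Big),$$

stopped at $\zeta$, is a supermartingale that starts at one.

Choose $\varepsilon$ so that $10\varepsilon\log b\le\kappa/(2400b\rho)$. Then (A.4) and (A.5) force this supermartingale to reach $\exp(\psi\kappa J/(2400b\rho))$. That has probability at most $e^{-cJ}$. Since $J$ is of order $\log T$, this proves (A.3).

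*Step 4: With high probability, $\zeta<T$.* We return to the measure $\mathbb P$. Given $h_t$, the variable $F_t(\theta)$ is uniform on $[0,1]$. Hence

$$E\,\#\{t<\zeta:F_t(\theta)\le\alpha\}=\alpha E\zeta.$$

In a period with $F_t(\theta)\le\alpha$, the interval $[\theta-r_J,\theta]$ is eligible. So a subject in $I_J$ is treated with probability at least $r_J/2$. The expected number of such periods up to $\sigma_J$ is therefore at most $2/r_J\le2\sqrt T$. It follows that

$$\alpha T\,\mathbb P(\zeta=T)\le\alpha E\zeta\le2\sqrt T+T\,\mathbb P(\sigma_J<\zeta).$$

By (A.3) and $\alpha\ge(\log T)^{-2}$, we have $\mathbb P(\zeta=T)\le\frac14$ for large $T$.

*Step 5: Stopping before $T$ requires risks to be taken.* Partition $[0,1]$ by a grid of mesh $r_0$. Each cell has prior mass at most $T^{-3/20}$, which is below $\varepsilon a/4$ for large $T$. An interval of length $r_0$ overlaps at most two cells. So if $\zeta<T$, one of two things has happened. Either the vector of posterior cell masses has moved by at least $\varepsilon a/4$ in Euclidean norm, or $1/Z_t$ has moved by at least $\frac12$.

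The vector of cell masses is a martingale. By Lemma 1(b), its increments have conditional mean squared norm at most $4\kappa u_t^2$. For a treated subject, $Z_t/Z_{t+1}=1+\beta y_tu_t/p_t(y_t)$. So $1/Z_t$ is also a martingale, and before $\zeta$ its increments have conditional variance at most $4\kappa u_t^2$.

Fix $v>0$. Stop both martingales at $\zeta$ or, if it comes earlier, just before the first outcome $y_t$ for which $\sum_{i\le t}u_i^2>v$. Doob's inequality gives

$$\mathbb P\Big(\zeta<T,\ \sum_{t<T}u_t^2\le v\Big)\le\frac{64\kappa v}{\varepsilon^2a^2}+16\kappa v.$$

This is at most $\frac14$ when $v=ca^2$ and $c$ is small. Together with Step 4, it proves the lemma. □
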